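# Where Does Imitation Lead, and How Fast? Equilibrium Selection in Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents on a circle play a finite supermodular game against nearby opponents and compare their payoff with that of one nearby agent in the same role. With two actions they use any of Schlag's improving rules with a positive rate. With more actions they sample nearest neighbors and use a stepwise form of proportional imitation. Suppose that matching reaches sufficiently farther than sampling, and that initially one long arc plays the highest actions and another the lowest. Then, with high probability, the entire population settles on the global game selection, provided this selection involves no tie. The required population size and time are polynomial in the total number of actions and in the inverse of the margin of selection. In particular, a unique potential maximizer of a supermodular game is reached in time polynomial in the numbers of players and actions and in the inverse of the potential gap. Under uniform random matching, improving rules can need exponentially many matches.

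JEL classification numbers: C72, C73.

Keywords: imitation, local matching, equilibrium selection, global games, speed of learning.

## 0. Introduction

People who copy their neighbors come to share a convention. When a game has several strict equilibria, one would like to know which of them becomes the convention, and whether this happens within a reasonable time.

Schlag [1994] determined how an agent should react to the action and the payoff of one other agent. The rules that never lower expected payoffs, called *improving*, are imitation rules whose net switching probability is proportional to the payoff difference. He showed that under random matching and random sampling the best of them generate the replicator dynamics in the short run, and he left the long run aside.

The replicator dynamics do not choose among strict equilibria. The usual remedy is to add rare mistakes and wait until enough of them coincide. In a game with many players this can take exponentially long, even when the game has a potential and all actions are complements. We show that local imitation makes the choice without mistakes and without the exponential wait. We make three assumptions.

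(Complements) The game is supermodular. It may have any number of players and ordered actions. It need not be symmetric or have a potential.

(Locality) Agents live on a circle. They are matched and they sample locally, and the range of matching is large compared with the range of sampling.

(Seeds) Initially there is a long arc on which everybody plays her highest action and a long arc on which everybody plays her lowest action. The rest of the initial state is arbitrary.

With two actions per player we allow every improving rule with a positive rate and every symmetric local sampling procedure that connects adjacent agents. With more actions, agents sample their nearest neighbors and move toward the sampled action one step at a time. The findings are then as follows.

Q: "Which equilibrium do imitators end up in?"

A: "Barring ties, the one that rational players select in the associated global game."

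Q: "How long do they need?"

A: "A number of rounds proportional to the length of the circle, and a circle of polynomial length is enough."

In a global game, each player observes the cost of raising her action with a small error. As the errors vanish, each increase of an action acquires a critical cost below which it is taken. The selection consists of the increases whose critical cost is positive. Its *margin* is the smallest distance of a critical cost from zero. In our model the random displacements in the matching play the part of the errors. "Polynomial" refers to the total number of actions and to the inverse of the margin.

The connection arises as follows. An agent at the edge of a region that plays a high action is unsure which of her opponents come from inside the region. Her uncertainty is that of a player at her threshold in a global game. She need not know this, because an improving rule moves the edge according to her expected gain. The high seed therefore spreads the increases that belong to the selection, and the low seed removes the others. The profile that results need not have been played anywhere at the start.

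The link between contagion and incomplete information is known for best responses (see section 8). What is new here is that a finite population of imitators, who see only realized payoffs, reaches the selection exactly, and that it does so with polynomial resources in games with many players.

Section 1 describes matching and sampling, section 2 the rules, and section 3 an example. Section 4 defines the selection. Section 5 contains the main theorem. Section 6 applies it to potential games and gives the exponential lower bound. Section 7 shows that, in potential games with two actions, a sufficiently noisy improving rule succeeds even in fixed teams. Section 8 discusses the assumptions and the literature.

## 1. Matching and Sampling on a Circle

The game has $d\ge2$ players. Player $v$ has actions $0,\dots,K_v$, where $K_v\ge 1$, and a payoff function $u_v$ with values in $[0,1]$. A *step* is a pair $j=(v,k)$ with $1\le k\le K_v$. There are $M=\sum_vK_v$ steps. The gain from a step is
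$$\Delta_{v,k}(x_{-v})=u_v(k,x_{-v})-u_v(k-1,x_{-v}).$$
Throughout, the game is *supermodular*: each $\Delta_{v,k}$ is nondecreasing in $x_{-v}$.

There are $N$ locations on a circle, each with one agent of every type $v$. We label locations by integers modulo $N$. A state is thus an $N$-periodic family $x_v(i)$, $i\in\mathbb Z$, of actions.

Matching is described by a range $w\ge1$ and a random vector $\eta\in[-\frac12,\frac12]^d$. We assume that $\eta$ and $-\eta$ have the same law, and that for some $B\ge1$
$$|P(\eta+he_v\in E)-P(\eta\in E)|\le B|h| \tag{1}$$
for all $v$, all real $h$ and all Borel sets $E$. Here $e_v$ is the $v$-th unit vector. Independent uniform coordinates satisfy this with $B=1$. By (1), the differences $\eta_{v'}-\eta_v$ with $v'\neq v$ have no atoms.

In each round $t=0,1,\dots$ a new $\eta$ is drawn. Team $n$ consists, for each $v$, of the type $v$ agent at location $n+\lfloor w\eta_v\rfloor$. Each of the $N$ teams plays the game once. The type $v$ agent at $i$ therefore meets the type $v'$ agent at
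$$i_{v'}=i+\lfloor w\eta_{v'}\rfloor-\lfloor w\eta_v\rfloor .$$

Let $\pi_v(k,i)$ be her expected payoff from action $k$ in the current state, and let
$$D_{v,k}(i)=\pi_v(k,i)-\pi_v(k-1,i).$$
Moving her from $i$ to $i'$ has the same effect on her opponents as shifting $\eta_v$ by $(i-i')/w$. Hence (1) gives
$$|\pi_v(k,i)-\pi_v(k,i')|\le B|i-i'|/w. \tag{2}$$

After the match each agent samples at most one agent of her own type and sees that agent's action and realized payoff. The type $v$ agent at $i$ samples the one at $i'$ with probability $p_v(i,i')=p_v(i+N,i'+N)$. Sampling is independent of the matching and of the past. We assume, for some integer $m\ge1$ and some $\rho>0$,
$$p_v(i,i')=p_v(i',i),\qquad p_v(i,i')=0\ \text{ if }|i-i'|>m,\qquad p_v(i,i+1)\ge\rho .$$
Schlag's example of a circle on which each agent samples among her $2m$ closest neighbors has $\rho=1/(2m)$.

## 2. Updating Rules

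An agent who samples her own action keeps it. Otherwise, let $a$ and $P$ be her action and payoff, and let $a'$ and $R$ be those she observes. We consider two scenarios.

**(A) Two actions.** All $K_v=1$, and sampling is as in section 1. An agent of type $v$ adopts $a'$ with probability $F_v(a,P,a',R)$, where
$$F_v(a,P,a',R)-F_v(a',R,a,P)=\sigma(R-P) \tag{3}$$
for some rate $0<\sigma\le1$.

By theorem 2 of Schlag [1994], these are the improving rules with a positive rate. They include proportional imitation, $F=\sigma[R-P]_+$, and proportional reviewing, $F=\sigma(1-P)$. We use only (3).

**(B) Any number of actions.** Here $m=1$, each of the two neighbors is sampled with probability exactly $\rho\le\frac12$, and $0<\sigma\le\frac12$. The agent moves her action by one unit toward $a'$ with probability
$$\sigma[R-P]_+\quad\text{if }|a'-a|=1,\qquad\qquad \sigma(1+[R-P]_+)\quad\text{if }|a'-a|\ge2 .$$
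We call this *stepwise proportional imitation*. It departs from pure imitation only when the two actions are not adjacent. Some departure is necessary, since the selected action may be absent from the initial state.

Neither kind of rule depends on the payoff functions or on the agent's location.

## 3. An Example

Let $d=2h$ with $h\ge5$, and split the players into two groups of size $h$. Each player has a safe action that pays $1/(2h)$ and a risky action. The risky action pays 1 if her whole group takes it and 0 otherwise. It is labeled 1 in the first group and 0 in the second.

The game is supermodular, and "all play 1" and "all play 0" are strict equilibria. The game has a potential, which is maximized when both groups take the risk. Suppose that half of the circle starts at "all play 1" and the other half at "all play 0".

Under uniform random matching the risky action earns $2^{1-h}<1/(2h)$. The replicator dynamics eliminate it in both groups.

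Now let matching be local, with independent uniform $\eta_v$ and a large $w$. An agent at the border between the two halves finds all other members of her group on the risky side when her $\eta_v$ is the most extreme in the appropriate direction. This has probability about $1/h$. At the border the risky action therefore earns about twice the safe payoff, and it advances in both groups, in opposite directions.

Here all members of a group can advance side by side. In a general game some must lead and others follow. The next section finds the right formation.

## 4. The Selected Equilibrium

Let $J$ be a set of steps that contains $(v,k-1)$ whenever it contains $(v,k)$ with $k\geq 2$. A *threshold vector* on $J$ is a real vector $b=(b_j)_{j\in J}$ with $b_{v,k}$ nonincreasing in $k$. It defines
$$s^b_v(y)=\#\{k:(v,k)\in J,\ y\le b_{v,k}\},$$
$$U^b_v(k,y)=E\,u_v\big(k,(s^b_{v'}(y+\eta_{v'}-\eta_v))_{v'\ne v}\big),$$
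$$G_{v,k}(b)=U^b_v(k,b_{v,k})-U^b_v(k-1,b_{v,k}).$$
A *block* is a maximal set of steps of one player with a common threshold. An *upper part* of a block consists of its steps from some level upward. A *lower part* consists of its steps up to some level.

For $\alpha>0$, an *$\alpha$-equilibrium* is a threshold vector on the set of all steps such that, for all $v$ and $y$, the action $s^b_v(y)$ maximizes $U^b_v(k,y)-\alpha yk$.

This is an equilibrium of a global game with a diffuse prior. Player $v$ observes a signal $y$, equal to a common state plus $\eta_v$, and pays $\alpha y$ per step. The construction and the uniqueness of its limit are due to Frankel, Morris and Pauzner [2003]. We give a proof because we allow correlated errors and need the inequalities (4).

**LEMMA 1:**

i) For every $\alpha>0$ an $\alpha$-equilibrium exists. Each $\alpha$-equilibrium satisfies $|\alpha b_j|\le1$ and
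$$\sum_{j\in I}\big(G_j(b)-\alpha b_j\big)\ \begin{cases}\ge0&\text{if $I$ is an upper part of a block,}\\ \le0&\text{if $I$ is a lower part of a block.}\end{cases} \tag{4}$$

ii) There is a vector $c$ such that $\alpha b\to c$ as $\alpha\to0$, for every choice of $\alpha$-equilibria.

**PROOF:**

i) Put
$$\varphi^{\alpha,b}_{v,k}(y)=\max_{l\ge k}\ \min_{h<k}\ \big[U_v^b(l,y)-U_v^b(h,y)-\alpha y(l-h)\big].$$
The largest best response at $y$ is at least $k$ if and only if this number is nonnegative. It is continuous in $(b,y)$, since the differences $\eta_{v'}-\eta_v$ have no atoms. It is strictly decreasing in $y$ by supermodularity. Its unique zero lies in $[-1/\alpha,1/\alpha]$, depends continuously on $b$, and is nonincreasing in $k$. Brouwer's theorem, applied to the map from $b$ to these zeros, yields an $\alpha$-equilibrium. Conversely, every $\alpha$-equilibrium has $\varphi^{\alpha,b}_j(b_j)=0$ for all $j$.

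Let a block consist of the steps $k_1<k\le k_2$ with threshold $y$. The player chooses $k_2$ at $y$ and $k_1$ just above $y$. By continuity both are best responses at $y$. Comparing them with the intermediate actions gives (4).

ii) Let $c$ and $c'$ be the limits of $\alpha b$ and $\alpha'b'$ along two sequences of equilibria with $\alpha,\alpha'\to0$. Suppose that some coordinate of $c$ exceeds that of $c'$. Choose $t$ strictly between these two numbers and different from all coordinates of $c$ and $c'$. Let $I=\{j:c_j>t>c'_j\}$. Far along the sequences, choose $j\in I$ to maximize $b_j-b'_j$.

We claim that for $|\xi|\le1$ and every step $j'$,
$$b_j+\xi\le b_{j'}\quad\Longrightarrow\quad b'_j+\xi\le b'_{j'} .$$
If $c_{j'}<t$, then $b_{j'}<b_j-1$ and the premise fails. If $c'_{j'}>t$, then $b'_{j'}>b'_j+1$ and the conclusion holds. Otherwise $j'\in I$, and the claim follows from the choice of $j$.

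The owner of step $j$ thus faces weakly higher opponents at $b'_j$ in the second equilibrium than at $b_j$ in the first. Her cost is strictly lower, since $\alpha'b'_j<t<\alpha b_j$. Hence $\varphi_j^{\alpha',b'}(b'_j)>\varphi_j^{\alpha,b}(b_j)$, although both are zero. So the limit point is unique. □

We call $c_j$ the *critical cost* of step $j$. It is nonincreasing in $k$ for each player. The *margin* is $\min_j|c_j|$. If the margin is positive, the *global game selection* is the profile $z$ with
$$z_v=\#\{k:c_{v,k}>0\}.$$
It is a Nash equilibrium, because for small $\alpha$ a player with signal 0 chooses $z_v$, pays nothing, and is certain to face $z_{-v}$.

A zero margin is exceptional. A subsidy of $t$ per step adds $t$ to every $c_j$, so at most $M$ values of $t$ produce a tie. To cover all cases we define, for $\delta>0$,
$$\underline z_v(\delta)=\#\{k:c_{v,k}\ge\delta\},\qquad \overline z_v(\delta)=\#\{k:c_{v,k}>-\delta\}.$$
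Both profiles equal $z$ when the margin is at least $\delta$.

Reversing the order of every player's actions gives another supermodular game, the *reversed game*. Since $\eta$ is symmetric, changing the signs of the thresholds turns $\alpha$-equilibria of one game into those of the other. Corresponding steps therefore have opposite critical costs.

The next lemma provides a formation in which all steps with a high critical cost gain from advancing. It matters later that the length of this formation is only linear in $M$.

**LEMMA 2:**

Let $\delta>0$ and suppose that $J=\{j:c_j\ge\delta\}$ is not empty. There is a threshold vector $b\in[0,2M]^J$ such that, for every upper part $I$ of a block,
$$\sum_{j\in I}\big(G_j(b)-\delta/2\big)\ge0 . \tag{5}$$

**PROOF:**

Take an $\alpha$-equilibrium with $\alpha$ so small that $\alpha b_j\ge\delta/2$ and $b_{j'}<b_j-1$ for all $j\in J$ and $j'\notin J$. Then (5) follows from (4). Deleting the steps outside $J$ changes neither the blocks in $J$ nor $G_j$ for $j\in J$.

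Now shorten to 2 every larger distance between consecutive distinct thresholds. This preserves the blocks and all comparisons $b_j+\xi\le b_{j'}$ with $|\xi|\le1$. Hence it preserves every $G_j$. Finally, translate the smallest threshold to 0. □

## 5. Long Run Behavior of the Population

Given $\delta\in(0,1]$, put
$$\theta=\frac{\sigma\delta}{32m},\qquad \nu=\frac{\rho\sigma\delta}{16},\qquad H=\frac1\theta\ln\frac{128M}{\rho\theta^2\delta}.$$

**THEOREM 3:**

Consider any finite supermodular game in scenario (A) or (B). Let $\delta,\varepsilon\in(0,1]$, and let $w$ and the integer $L$ satisfy
$$w\ge\frac{16B(H+m)}{\delta},\qquad L\ge2(M+1)w+\frac1\theta\ln\frac{8M}{\theta\varepsilon}. \tag{6}$$
Suppose that initially all agents within distance $L$ of a location $i^+$ play their highest action, and all agents within distance $L$ of a location $i^-$ play 0. Then with probability at least $1-\varepsilon$ the following holds for all rounds $t$ and all types $v$.

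i) Every type $v$ agent within distance $\nu t$ of $i^+$ plays at least $\underline z_v(\delta)$.

ii) Every type $v$ agent within distance $\nu t$ of $i^-$ plays at most $\overline z_v(\delta)$.

In particular, if the margin is at least $\delta$, then with probability at least $1-\varepsilon$ the entire population plays the global game selection in every round
$$t\ge\frac{8N}{\rho\sigma\delta}.$$

The usual comparison argument for supermodular games is not available. Realized payoffs contain externalities, so raising the state need not raise an imitator's next action. Moreover, agents often switch in the wrong direction. Instead, we give every missing step a weight that falls exponentially with its distance from the seed. We then show that the total weight shrinks geometrically in expectation, whatever the rest of the circle does.

Put $i^+=0$ and take $J$ and $b$ from lemma 2. (If $J$ is empty, statement i) is trivial.) For $j=(v,k)\in J$ and $i\in\mathbb Z$, give the pair $(j,i)$ the weight
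$$\omega_j(i)=e^{\theta(wb_j-|i|)},$$
and call it a *defect* if $x_v(i)<k$.

In scenario (A), let $Z$ be the total weight of all defects. In scenario (B), let $Z$ be the total weight of the *fronts*. These are, for each $j$ that has defects, its defect with the smallest $i\ge0$ and its defect with the largest $i\le0$.

If there are defects, let $\ell$ be the minimum of $|i|-wb_j$ over them. In both scenarios $e^{-\theta\ell}\le Z$. Call a pair $(j,i)$ *near* if $|i|\le wb_j+\ell+H$, and *far* otherwise.

**LEMMA 4:**

Suppose that $0<Z\le e^{-2\theta w}$. Then the far pairs have total weight at most $\rho\theta\delta Z/32$, and every near pair satisfies
$$D_j(i)\ge G_j(b)-\delta/8 .$$

**PROOF:**

The assumption gives $\ell\ge2w$. Since $1-e^{-\theta}\ge\theta/2$, the far pairs weigh at most
$$\frac{4M}{\theta}e^{-\theta(\ell+H)}\le\frac{\rho\theta\delta}{32}Z .$$

Let $(j,i)$ be near, with $j=(v,k)$ and $i\ge0$. Put $y=b_j+(H+1)/w$. The location of the opponent of type $v'$ satisfies
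$$-\ell\le-w-1<i_{v'}<i+1+w(\eta_{v'}-\eta_v)\le \ell+w(y+\eta_{v'}-\eta_v).$$
If $y+\eta_{v'}-\eta_v\le b_{v',k'}$, it follows that $|i_{v'}|<\ell+wb_{v',k'}$. By the definition of $\ell$, this opponent then plays at least $k'$. Thus
$$x_{v'}(i_{v'})\ge s^b_{v'}(y+\eta_{v'}-\eta_v).$$
Supermodularity, (1) and (6) now give
$$D_j(i)\ge U^b_v(k,y)-U_v^b(k-1,y)\ge G_j(b)-\frac{2B(H+1)}{w}\ge G_j(b)-\frac\delta8 .$$
For $i<0$, apply the same argument to $-i_{v'}$ and use the symmetry of $\eta$. □

**LEMMA 5:**

If $Z\le e^{-2\theta w}$, then its value $Z'$ in the next round satisfies $EZ'\le(1-\theta\nu)Z$.

**PROOF:**

If $Z=0$, then $Z'=0$, because no agent moves below the lowest action present in her type. So let $Z>0$. There is no defect with $|i|<2w$.

*Scenario (A).* We identify steps with types. Blocks are singletons, so (5) reads $G_v(b)\ge\delta/2$.

Call $(v,i,i')$ *discordant* if $v\in J$, $x_v(i)=0$, $x_v(i')=1$ and $p_v(i,i')>0$. Let $r_+$ be the probability that the agent at $i$ switches if she samples $i'$. Let $r_-$ be the probability that the agent at $i'$ switches if she samples $i$. Since sampling is symmetric,
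$$EZ'-Z=-\sum_{\text{discordant}}p_v(i,i')\big[r_+\omega_v(i)-r_-\omega_v(i')\big].$$
Taking expectations in (3) and using (2),
$$r_+-r_-=\sigma\big(\pi_v(1,i')-\pi_v(0,i)\big)\ge\sigma\big(D_v(i)-\delta/16\big).$$
Also, $\omega_v(i')\le(1+2\theta m)\,\omega_v(i)$ and $2\theta m=\sigma\delta/16$. The square bracket is therefore at least
$$\sigma\big(D_v(i)-\delta/8\big)\omega_v(i).$$
By lemma 4, the factor $D_v(i)-\delta/8$ is at least $\delta/4$ for near pairs. For far pairs it is at least $\delta/4-2$.

Consider a maximal run of consecutive defects of one type. The run does not contain 0. Its member closest to 0 carries at least the fraction $1-e^{-\theta}\ge\theta/2$ of its weight, and is discordant with its inner neighbor. Hence
$$\sum_{\text{discordant}}p_v(i,i')\,\omega_v(i)\ge\rho\theta Z/2 .$$
Since $\sum_{i'}p_v(i,i')\le1$, we obtain
$$EZ'-Z\le-\frac{\sigma\delta}{4}\cdot\frac{\rho\theta}{2}Z+2\sigma\cdot\frac{\rho\theta\delta}{32}Z=-\theta\nu Z .$$

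*Scenario (B).* We treat fronts to the right of 0; those to the left are handled in the same way. Fix a type $v$ and a location $q\ge2$ that carries a front of this type. Let $a=x_v(q-1)$ and $a'=x_v(q)$.

The steps whose front is at $q$ are those with $a'<k\le h$, for some $h\le a$. Write $\omega_k$ for their weights, and put $\omega_k=0$ for $h<k\le a$. Then $\omega_k$ is nonincreasing in $k$.

Let "up" be the event that the agent at $q$ samples $q-1$ and moves. Let "down" be the event that the agent at $q-1$ samples $q$ and moves. Write their probabilities as $\rho r_+$ and $\rho r_-$.

The only front at $q$ that can retreat is that of step $a$. It can retreat by only one location, and only through "down". The event "up" advances the front of step $a'+1$ by at least one location. This also holds if $a=a'+1$, because then only the agent with the lower payoff moves, so the two events exclude each other. The expected change in the weight of these fronts is thus at most
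$$\rho\big[(e^{-\theta}-1)r_+\omega_{a'+1}+(e^\theta-1)r_-\omega_a\big]\le-\rho\theta\big[r_+\omega_{a'+1}-r_-\omega_a-2\theta\omega_{a'+1}\big]. \tag{7}$$

Write $\pi(k)=\pi_v(k,q)$. By (2),
$$r_+-r_-\ge\sigma\big(\pi(a)-\pi(a')-\delta/16\big).$$
Moreover, $r_+\ge\sigma$ unless $a=a'+1$. In either case,
$$r_+\omega_{a'+1}-r_-\omega_a\ge\sigma(\omega_{a'+1}-\omega_a)+\sigma\omega_a\big(\pi(a)-\pi(a')-\delta/16\big).$$
Summation by parts, together with $\pi(k)-\pi(a')\le1$, gives
$$\sum_{k=a'+1}^a\omega_kD_{v,k}(q)\le(\omega_{a'+1}-\omega_a)+\omega_a\big(\pi(a)-\pi(a')\big).$$
Insert both bounds into (7), use $2\theta=\sigma\delta/16$, and sum over types, locations and sides. This yields
$$EZ'-Z\le-\rho\theta\sigma\sum_{\text{fronts }(j,i)}\omega_j(i)\big(D_j(i)-\delta/8\big). \tag{8}$$

Single steps may have negative gains, so we sum over blocks. Within a block the thresholds are equal, and on each side a higher step has its front weakly closer to 0. So on each side the weights are nondecreasing in $k$ within a block, where a step without defects has weight 0. Summation by parts and (5) give
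$$\sum_{\text{fronts}}\omega_j(i)\,G_j(b)\ge\delta Z/2 .$$
For near fronts we use lemma 4, and for far fronts the bound $D_j(i)\ge G_j(b)-2$. The sum in (8) is then at least
$$\Big(\frac\delta2-\frac\delta8-\frac\delta8-\frac\delta{16}\Big)Z\ge\frac{\delta}{16}Z .$$
This proves the lemma. □

**PROOF OF THEOREM 3:**

Initially all defects have $|i|>L$. By (6),
$$Z_0\le\frac{4M}{\theta}e^{\theta(2Mw-L)}\le\frac\varepsilon2e^{-2\theta w}.$$
Stop the process $(1-\theta\nu)^{-t}Z_t$ when it first exceeds $e^{-2\theta w}$. By lemma 5, the stopped process is a nonnegative supermartingale. By the maximal inequality, the probability that it ever exceeds $e^{-2\theta w}$ is at most $\varepsilon/2$.

Outside this event, $Z_t\le e^{-\theta(2w+\nu t)}$ for all $t$. Since $b\ge0$, every defect in round $t$ then has $|i|\ge2w+\nu t$. This proves i), with failure probability at most $\varepsilon/2$.

Statement ii) is statement i) for the reversed game. Finally, every location is within distance $N/2$ of both $i^+$ and $i^-$, and $N/(2\nu)=8N/(\rho\sigma\delta)$. □

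For a fixed game, a large population provides the seeds by chance.

**COROLLARY 6:**

Fix a game with margin at least $\delta>0$, scenario (A) or (B) with its parameters, and $w$ as in (6). Let the initial actions be independent and uniformly distributed. For every $\varepsilon>0$ there are $T$ and $N_0$ with the following property. For all $N\ge N_0$ and every location $i$, with probability at least $1-\varepsilon$, the agents at $i$ play $z$ from round $T$ on and the entire population eventually plays $z$.

**PROOF:**

Take $L$ as in (6) for $\varepsilon/2$. Disjoint arcs of $2L+1$ locations are independent, and each is a seed of either kind with a fixed positive probability. So there is an $r$, independent of $N$, such that for large $N$ seeds of both kinds are centered within distance $r$ of $i$ with probability at least $1-\varepsilon/2$. Condition on the initial state and apply theorem 3, with $T=r/\nu$. □

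## 6. Potential Games

We say that $z$ *maximizes a potential with gap* $\gamma>0$ if there are a function $\Phi$ on profiles and weights $\lambda_v\in(0,1]$ such that $\Phi(x)\le\Phi(z)-\gamma$ for all $x\ne z$, and
$$\Phi(k,x_{-v})-\Phi(k-1,x_{-v})\ \begin{cases}\le\lambda_v\Delta_{v,k}(x_{-v})&\text{if }k\le z_v,\\ \ge\lambda_v\Delta_{v,k}(x_{-v})&\text{if }k>z_v.\end{cases} \tag{9}$$
Exact and weighted potentials satisfy (9) with equality. The inequalities are a form of the local potential of Frankel, Morris and Pauzner [2003]. That global games select such maximizers goes back to them. We need a bound on the margin.

**LEMMA 7:**

If $z$ maximizes a potential with gap $\gamma$, then $z$ is the global game selection and the margin is at least $\gamma/M$. This holds for every law of $\eta$ allowed in section 1.

**PROOF:**

Suppose that $I=\{(v,k):k\le z_v,\ c_{v,k}<\gamma/M\}$ is not empty. Then $I=\{(v,k):z'_v<k\le z_v\}$ for some profile $z'\ne z$.

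Take an $\alpha$-equilibrium with $\alpha$ so small that $\alpha b_j<\gamma/M$ on $I$, and that the thresholds of all steps with $k\le z'_v$ exceed those in $I$ by more than 1. Then $I$ meets each block in a lower part. By (4),
$$\sum_{(v,k)\in I}\lambda_vG_{v,k}(b)<\gamma .$$

Fix $\eta$ and let $t$ increase from $-\infty$. The profile with coordinates $\min\{z_v,s^b_v(t+\eta_v)\}$ descends from $z$. It loses step $(v,k)$ at $t=b_{v,k}-\eta_v$, and almost surely these times differ across players. The steps in $I$ are lost first, so the losses of potential at these steps add up to $\Phi(z)-\Phi(z')\ge\gamma$.

By (9) and supermodularity, the loss at step $(v,k)$ is at most
$$\lambda_v\Delta_{v,k}\big((s^b_{v'}(b_{v,k}+\eta_{v'}-\eta_v))_{v'\ne v}\big).$$
Taking expectations gives $\sum_I\lambda_vG_{v,k}(b)\ge\gamma$, a contradiction.

Hence $c_{v,k}\ge\gamma/M$ for $k\le z_v$. The reversed game gives $c_{v,k}\le-\gamma/M$ for $k>z_v$. □

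**COROLLARY 8:**

Consider scenario (B) with $\rho=\sigma=\frac12$ and independent uniform $\eta_v$. Given $M$ and $\gamma,\varepsilon\in(0,1]$, there are a range $w$ and numbers
$$N=O\Big(\frac{M^3}{\gamma^2}\ln\frac{M}{\gamma\varepsilon}\Big),\qquad T=O\Big(\frac{M^4}{\gamma^3}\ln\frac{M}{\gamma\varepsilon}\Big)$$
with the following property. Let one half of the circle start at the highest actions and the other half at the lowest. In every supermodular game with $M$ steps in which some $z$ maximizes a potential with gap $\gamma$, the entire population plays $z$ from round $T$ on with probability at least $1-\varepsilon$.

**PROOF:**

Apply lemma 7 and theorem 3 with $\delta=\gamma/M$, the smallest $w$ and $L$ allowed by (6), and $N=4L+2$. □

The next theorem shows that neither local matching nor the seeds can simply be dropped, even if agents make mistakes. By *uniform matching* we mean that in each round the agents of each type are assigned to the teams by an independent, uniformly random permutation.

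**THEOREM 9:**

Let every player have two actions. Let agents use rules satisfying (3) and any symmetric sampling procedure, independently across types. After updating, let each agent independently reverse her action with probability $\mu\in[0,\frac12]$. Assume that either

i) matching is uniform, and any initial state is given, or

ii) matching is as in section 1, and the initial actions are independent and uniformly distributed.

Then there is a supermodular game with an exact potential of gap 1 in which the probability that any team plays the maximizer during the first $T$ rounds is at most $NT\,2^{-d/2}$.

**PROOF:**

In case i) there are an action $a$ and a set $C$ of at least $d/2$ types such that, in each of these types, at most half of the agents start with $a$. In case ii) let $a=1$ and let $C$ contain all types.

Pay each player in $C$ the amount 1 if all of $C$ plays $a$, and 0 otherwise. Pay each other player $x_v$. This game is supermodular. Its potential
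$$\mathbf 1\{\text{all of $C$ plays }a\}+\sum_{v\notin C}x_v$$
has gap 1.

Until all of $C$ plays $a$ in some team, the types in $C$ behave as in the auxiliary process in which their payoffs are always 0. In that process they evolve independently of each other and of the matching. By (3), both directions of switching have the same probability.

In case i), symmetric sampling then leaves the expected share of $a$ in each type unchanged, and mistakes keep it at most $\frac12$. In case ii), each agent plays $a$ with probability $\frac12$ by symmetry. In both cases, all of $C$ plays $a$ in a given team and round of the auxiliary process with probability at most $2^{-|C|}$. Sum over teams and rounds. □

## 7. A Scenario with Fixed Teams

So far, random matching has blurred the borders between conventions. In potential games, noise in the rule can take over this role.

Let every player have two actions, and let the agents at each location form a permanent team. Time is continuous. Each agent samples each of her two neighbors at rate 1. If the sampled action differs from hers, she adopts it with probability
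$$F=\tfrac12\big(1+\sigma(R-P)\big),$$
where $P$ and $R$ are the current payoffs. This rule satisfies (3). When interests are common, a team can be read as one individual who chooses $d$ practices and copies them from her neighbors one at a time.

**THEOREM 10:**

Let the game be supermodular, with two actions per player and an exact potential that is maximized at $z$ with gap $\gamma$. Let $\varepsilon\in(0,1]$ and
$$0<\sigma\le\frac{\gamma}{100d^3},\qquad\theta=\frac{\sigma\gamma}{8d},\qquad L\ge2+\frac1\theta\ln\frac{8d}\varepsilon ,$$
with $L$ an integer. Suppose that the circle initially consists of two arcs, each of at least $2L+1$ locations, with everybody playing 1 on the first and 0 on the second. Then with probability at least $1-\varepsilon$ every team plays $z$ at all times $t\ge2dN/(\sigma\gamma)$.

When two adjacent teams differ in one action only, their payoff difference is exactly the gain from that action. The comparison is misleading only when they differ in several actions. The noise makes such collisions short, and a correction to $Z$ accounts for them.

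**PROOF:**

Note that $\gamma\le1$. A *border* is an edge between adjacent agents of one type who play different actions. Each type has two borders until they meet and vanish. A border moves into the region playing 0 at rate $(1+\sigma\Delta)/2$ and in the other direction at rate $(1-\sigma\Delta)/2$. Here $\Delta\in[-1,1]$ is the payoff on the side playing 1 minus the payoff on the other side.

Center the first arc at 0. Define fronts and $Z$ as in scenario (B), with $J=\{v:z_v=1\}$, $b=0$ and the present $\theta$. Assume $Z\le e^{-2\theta}$. Let $\chi=1$ if some edge carries borders of two types, and $\chi=0$ otherwise. Let $\mathcal L$ be the generator of the process. Removing two borders that have met lowers all quantities considered below, so we may ignore this removal in upper bounds.

Suppose $\chi=0$. On one side of 0, list the types that have a front as $v_1,v_2,\dots$, in order of increasing distance. At the border of $v_r$, all other types in $J$, except possibly $v_1,\dots,v_{r-1}$, play 1. By supermodularity, the value of $\Delta$ there is at least
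$$\Phi(z-e_{v_1}-\dots-e_{v_{r-1}})-\Phi(z-e_{v_1}-\dots-e_{v_r}).$$
Every partial sum of these numbers is at least $\gamma$, and the weights decrease along the list. So on each side, $\sum\omega\Delta$ is at least $\gamma$ times the largest weight. Over both sides it is at least $\gamma Z/d$.

A front of weight $\omega$ contributes at most
$$\omega(\cosh\theta-1-\sigma\Delta\sinh\theta)\le\omega(\theta^2-\theta\sigma\Delta)$$
to $\mathcal LZ$. For either value of $\chi$ we therefore have
$$\mathcal LZ\le\theta\sigma Z\,(-\gamma/d+2\chi+\theta/\sigma).$$

Put $n=\lceil1/\sigma\rceil$ and $\psi(r)=[n-r]_+^2/n$. Note that $n+1<N/2$. The function $\psi$ is at most $2/\sigma$, and $\psi(0)-\psi(1)\ge1$. Its first differences are at most 2 in absolute value, and its second differences are at most $2\sigma$.

Let $\Psi$ be the sum of $\psi(\text{distance})$ over all pairs of borders of different types. There are at most $2d^2$ such pairs. A pair at distance 0 contributes at most $-2$ to $\mathcal L\Psi$, and any other pair contributes at most $6\sigma$. Hence
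$$\mathcal L\Psi\le-2\chi+12d^2\sigma .$$

Let $Y=Z(1+2\theta\sigma\Psi)$. Then $Z\le Y\le2Z$, because $2\theta\sigma\Psi\le8\theta d^2\le1$. A front of weight $\omega$ moves at total rate 1, and each move changes $Z$ by at most $2\theta\omega$ and $\Psi$ by at most $4d$. The product rule for $\mathcal L$ gives
$$\mathcal LY\le\theta\sigma Z\Big(-\frac\gamma d+4\chi+\frac{2\theta}\sigma-4\chi+24d^2\sigma+16\theta d\Big)\le-\frac{\theta\sigma\gamma}{2d}Z\le-\theta\nu Y,$$
where now $\nu=\sigma\gamma/(4d)$.

Initially $Y\le4de^{-\theta L}\le\frac\varepsilon2e^{-2\theta}$. Stop $e^{\theta\nu t}Y_t$ when it first exceeds $e^{-2\theta}$, and apply the maximal inequality. With probability at least $1-\varepsilon/2$, we get $Z_t\le e^{-\theta(2+\nu t)}$ for all $t$. In that event all agents of the types in $J$ play 1 from time $N/(2\nu)$ on. The reversed game deals with the remaining types. □

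## 8. Discussion

We first comment on the assumptions and then turn to the literature.

Matching must reach farther than sampling in theorem 3 so that two agents who compare payoffs face nearly the same opponents. This is the local form of the premise behind improving rules. When observation reaches beyond interaction, imitation can favor efficient outcomes instead (Alós-Ferrer and Weidenholzer [2008]). The symmetry of $\eta$ ensures that a seed faces the same problem in both directions.

Supermodularity cannot simply be omitted from corollary 8. A common interest game that pays 1 at a single hidden profile and 0 elsewhere has gap 1. Any process that sees only realized payoffs needs exponentially many matches to find this profile.

Our bounds are polynomial in the inverse of the margin, not in its logarithm, and we have not tried to optimize the exponents. With more than two actions we have treated one rule and nearest neighbor sampling only. We do not claim that this rule is improving.

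Selection through rare mistakes goes back to Kandori, Mailath and Rob [1993] and, for potential maximizers, to Blume [1993]. Ellison [1993] showed that local interaction on a circle makes it fast in $2\times2$ games. For games with many players, Montanari and Saberi [2010] show that log-linear learning can take exponential time in network coordination games, which are supermodular and have a potential. The bounds of Maddux, Ouhamma and Kamgarpour [2024] for potential games are exponential in the number of players unless players are interchangeable.

The last two papers study a single copy of the game. We use polynomially many copies and two seeds that do not depend on the game. In return we obtain a polynomial bound for all supermodular potential games with an inverse polynomial gap.

Global games were introduced by Carlsson and van Damme [1993] and extended to supermodular games by Frankel, Morris and Pauzner [2003]. The formation in lemma 2 is a version of the attainability condition of Basteck, Daniëls and Heinemann [2013].

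The analogy between incomplete information and local interaction is due to Morris [1997, 2000]. Oyama and Takahashi [2015] prove that strict monotone potential maximizers of symmetric two-player supermodular games are contagious under best responses. Hofbauer [1999] selects equilibria by traveling waves in reaction-diffusion equations. Steiner and Stewart [2008] obtain contagion from learning across similar games. Theorem 3 differs from this work in giving exact absorption of a finite population of imitators, with bounds that are polynomial in the number of players.

A related effect is known in coding theory as threshold saturation. Yedla, Jian, Nguyen and Pfister [2012] couple copies of a deterministic monotone recursion along a line with a fixed boundary. They show that a coupling width proportional to the dimension, divided by an energy gap, removes the inferior fixed points. Their argument uses a potential, which theorem 3 does not need.

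Supermodular set functions can be maximized in polynomial time by a central algorithm (Grötschel, Lovász and Schrijver [1981]). The telescoping sums in lemma 7 and theorem 10 are those behind the extension of Lovász [1983]. Indeed, if the regions playing 1 are nested intervals with a common end, the total potential of the fixed teams is a concave function of the positions of the borders. This is the reason why, in our model, a strict equilibrium that traps a single team does not trap a line of teams.
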